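\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\RD}{R_{\mathrm{DAF}}}
\newcommand{\RC}{R_{\mathrm{CAF}}}
\newcommand{\RM}{R_{\mathrm{CEG}}}
\newcommand{\RK}{R_{\mathrm{KU}}}
\newcommand{\RI}{R_{\infty}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\hY}{\hat{Y}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tY}{\tilde{Y}}
\newcommand{\ttX}{\tilde{\tilde{X}}}

\title{The Kang--Ulukus Relay Rate Is at Most Twice the Cover--El Gamal
Rate, and the Factor Two Is Sharp}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kang and Ulukus generalized Compress-And-Forward (CAF) by correlating the
inputs of the transmitter and the relay without decoding at the relay, and
left open whether this increases the rate. We determine the largest possible
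gain of their computable rate $\RK$ over finite-alphabet relay channels. We
prove that $\RK\le 2\RM$ and $\RK\le 2\RC+\RD$, where $\RC$ is the CAF rate
with time-sharing, $\RD$ is the Decode-And-Forward (DAF) rate, and $\RM$ is
the rate of the combined scheme of Cover and El Gamal. Both bounds are
asymptotically tight on explicit channels on which $\RK$ equals the capacity.
We then ask how much can be gained by evaluating the infinite-letter
conditions of the scheme exactly. The resulting rate can exceed $\RK$ by an
arbitrarily large factor and can approach $3\RM$, but it never exceeds
$(3+2\sqrt2)\RM$.
\end{abstract}

\newpage

\section{Introduction}
The standard achievable rates for the relay channel of van der Meulen
\cite{vdM} go back to Cover and El Gamal \cite{CEG}, who introduced
Decode-And-Forward (DAF), Compress-And-Forward (CAF), and a combination of
the two \cite[Theorem 7]{CEG}. We denote their rates by $\RD$, $\RC$ and
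$\RM$, and we allow time-sharing in CAF. Chong, Motani and Garg \cite{CMG}
refined the decoding of the combined scheme. Noisy network coding \cite{NNC}
and its version with partial decoding \cite{LC} extend CAF and the combined
scheme to larger networks. The capacity remains unknown; a characterization
proposed recently in \cite{Pon} was refuted in \cite{Shiu}.

In all of these schemes, the transmitter and the relay send independent
signals once the time-sharing variable and the message decoded by the relay
are given. Kang and Ulukus \cite{KU} removed this restriction. Their
transmitter and relay each draw the codeword of a block conditionally on the
preceding block, so that the two inputs are correlated even though the relay
decodes nothing. Their analysis has two stages. The error events first give
conditions involving arbitrarily many blocks, which define a rate $\RI$.
These conditions are then replaced by stronger ones involving three blocks,
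which define the computable rate $\RK$ of their main theorem. Since
correlation within a block is paid for by correlation across blocks, they
left open whether there is any net gain.

In this paper, we show that there is a gain, and we find its largest possible
size. For every relay channel with finite alphabets,
\begin{equation}\label{main}
\RK\le 2\RM \qquad\text{and}\qquad \RK\le 2\RC+\RD .
\end{equation}
Conversely, for all integers $m\ge0$ and $r\ge1$, we construct channels on
which $\RK$ equals the capacity and $(\RC,\RD,\RK)$ is asymptotically
proportional to $(m,r,2m+r)$. On these channels $\RK/\RM$ comes arbitrarily
close to $2$, and this remains true if $\RM$ is replaced by the rate of
\cite{CMG}. The comparison covers all input distributions and all auxiliary
random variables of the earlier schemes. Thus the best universal factor is
exactly $2$ against the combined scheme and exactly $3$ against the better
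of DAF and CAF, while against CAF alone there is no finite factor.

We next ask how far the result of \cite{KU} can be improved by omitting the
second stage of the analysis. The ratio $\RI/\RK$ turns out to be unbounded,
and $\RI/\RM$ can be arbitrarily close to $3$. Nevertheless,
\begin{equation}\label{main2}
\RI\le 2\RC+\RD+\min\left\{\nu,\sqrt{8\RC\RD}\right\},
\end{equation}
where $\nu$ measures the noise that the relay shares with the informative
part of the receiver's output. Consequently $\RI\le3\RM+\nu$, where the
coefficient $3$ cannot be reduced, and $\RI\le(3+2\sqrt2)\RM$. We do not know
the best constant in this last inequality. Our examples use large alphabets,
and we make no claim about the Gaussian channel.

We know of no earlier proof that $\RK$ can exceed $\RM$, and of no earlier
bound on their ratio. The closest comparisons concern Gaussian channels:
linear relaying can beat DAF and CAF evaluated with Gaussian distributions
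\cite{EMZ}, and partial DAF achieves half of the capacity when the noises are
independent \cite{JK}. The cut-set argument for the latter fact does not give
(\ref{main}) or (\ref{main2}), in which the noises may be arbitrarily
dependent.

Our constructions use several known ideas. Multiple access channels that pass
both inputs only on a sparse set of input pairs were used by Noorzad, Effros,
Langberg and Ho \cite{NELH} to show the value of a node that coordinates the
encoders; see \cite{KEL} for relay networks with such a node. Here there is
no additional node, and the channel to the relay provides the coordination.
Our sparse set is defined by the inner product, as in \cite{CG}, and we split
a message symbol into two individually useless observations, as in
modulo-sum relay channels \cite{ARY}. The proof of (\ref{main2}) uses an
auxiliary receiver in the sense of \cite{GN}. That receiver observes
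independent copies of the channel output, a device also used to bound
adaptivity gaps in stochastic probing \cite{BSZ}.

\section{The Relay Channel and Its Achievable Rates}\label{model}
A relay channel is a transition probability $p(y,y_1|x,x_1)$ on finite
alphabets. The transmitter sends $X$, the receiver observes $Y$, and the
relay sends $X_1$ as a function of its past observations $Y_1$. Rates are in
nats, and the auxiliary variables in the rate expressions have finite
alphabets. The capacity $C$ satisfies the cut-set bound \cite{CEG}
\begin{equation}\label{cut}
C\le\max_{p(x,x_1)}\min\{I(X,X_1;Y),\,I(X;Y,Y_1|X_1)\}.
\end{equation}

\medskip\noindent{\bf The classical rates:}
The DAF rate is
\[
\RD=\max_{p(x,x_1)}\min\{I(X,X_1;Y),\,I(X;Y_1|X_1)\}.
\]
The rate $\RM$ of \cite[Theorem 7]{CEG} is the supremum of
\begin{equation}\label{ceg}
\min\big\{I(U;Y_1|X_1,V)+I(X;Y,\hY_1|X_1,U),\;
I(X,X_1;Y)-I(\hY_1;Y_1|X,X_1,U,Y)\big\}
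\end{equation}
over $p(v)p(u|v)p(x|u)p(x_1|v)p(y,y_1|x,x_1)p(\hat y_1|y_1,x_1,u)$ such that
\begin{equation}\label{cegc}
I(\hY_1;Y_1|X_1,U,Y)\le I(X_1;Y|V).
\end{equation}
The rate $\RC$ is the case $U=V$, in which (\ref{cegc}) makes (\ref{ceg})
equal to $I(X;Y,\hY_1|X_1,V)$. Both $\RC$ and $\RD$ are at most $\RM$. In
\cite{CMG}, the right hand side of (\ref{cegc}) is enlarged to
$I(X_1;Y|U,V)$. Under either constraint,
\begin{equation}\label{env0}
I(X;Y,\hY_1|X_1,U)\le I(X;Y|X_1,U,V)+I(\hY_1;Y_1|X_1,U,Y)
\le I(X,X_1;Y|U,V).
\end{equation}
Since $(U,X)$ and $X_1$ are independent given $V$, both $\RM$ and the rate of
\cite{CMG} are at most
\begin{equation}\label{env}
\bar R\triangleq\sup_{p(u,x)p(x_1)}\big[I(U;Y_1|X_1)+I(X,X_1;Y|U)\big].
\end{equation}
Taking $U=V$ in (\ref{env0}) also gives
\begin{equation}\label{envc}
\RC\le\max_{p(x)p(x_1)}I(X,X_1;Y).
\end{equation}
We prove upper bounds in terms of $\RM$, and separations from the larger
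quantity $\bar R$.

\medskip\noindent{\bf The rates of Kang and Ulukus:}
The scheme of \cite{KU} is specified by a stationary Markov process
$(X,\hY_1,X_1,Y,Y_1)_{[l]}$, where $l$ is the block index, with transition
probability
\begin{equation}\label{kernel}
p(x_{[l]}|x_{[l-1]})\,p(x_{1[l]}|\hat y_{1[l-1]})\,
p(y_{[l]},y_{1[l]}|x_{[l]},x_{1[l]})\,p(\hat y_{1[l]}|y_{1[l]},x_{1[l]}).
\end{equation}
Variables without an index belong to a generic block, and one or two tildes
refer to one or two blocks earlier. We write $X_{[j]}^{[k]}$ for
$(X_{[j]},\dots,X_{[k]})$, which is empty if $k<j$, and $X^{[k]}$ when $j=1$.
Let $\rho\triangleq I(\hY_1;Y_1|X,X_1)$.

\begin{Theo}[\cite{KU}]\label{KUthm}
A rate $R$ is achievable if, for some such process,
\begin{align}
R&\le I(X;Y,\hY_1|X_1,\tilde{\hY}_1,\tY,\tX_1,\ttX),\label{k1}\\
\rho&< I(Y;\hY_1,X_1|X,\tY,\tX,\tX_1),\label{k2}\\
R+\rho&\le I(Y;\hY_1,X_1,X|\tY,\tX_1,\ttX).\label{k3}
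\end{align}
\end{Theo}
We let $\RK$ be the supremum of these rates.

The error analysis behind Theorem~\ref{KUthm} gives one condition for each
pair $1\le j,k\le B-1$, where $B$ is the number of blocks. With
$i=\min\{j,k\}$, the condition is\footnote{This combines conditions (3)--(5)
of \cite{KU}. For $j<k$ we follow the exponent derived in
\cite[Appendix A.1]{KU}, as two subscripts are misprinted in (4). For $k<j$
we have added $X_{[k-1]}$ to the conditioning, which has no effect by
(\ref{kernel}).}
\begin{align}
&(B-j)R+(B-k)\rho\nonumber\\
&\quad<I\big(X_{[j]}^{[B-1]},\hY_{1[k]}^{[B-1]},X_{1[k+1]}^{[B]}\,;\,
Y_{[i]}^{[B]},\hY_{1[B]},X_{[B]},\hY_{1[i]}^{[k-1]},X_{1[i+1]}^{[k]}
\,\big|\,X_{[i-1]}^{[j-1]},X_{1[i]}\big).\label{inf}
\end{align}
We let $\RI$ be the supremum of the rates $R$ for which some process
satisfies (\ref{inf}) for all large $B$ and all $j,k$. The supremum of an
empty set of rates is $0$. It is shown in \cite{KU} that $\RK\le\RI\le C$.

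\section{An Upper Bound on the Three-Block Rate}\label{three}
For a generic block, we define
\begin{align*}
a&\triangleq I(X;Y|X_1), & b&\triangleq I(X;\hY_1|X_1,Y),\\
s&\triangleq I(X;Y_1|X_1), & \pi&\triangleq I(\hY_1;Y_1|X,X_1,Y).
\end{align*}
Since $\hY_1$ is generated from $(Y_1,X_1)$, the chain rule gives
\begin{equation}\label{ident}
I(\hY_1;Y_1|X_1,Y)=b+\pi,\qquad
\rho+H(Y|X,X_1,\hY_1)=\pi+H(Y|X,X_1).
\end{equation}

The classical schemes can imitate correlated inputs by dividing time into two
halves. In one half, $X_1$ is fixed by the time-sharing variable and the
relay listens. In the other, the time-sharing variable is some $V_0$ that
makes the inputs independent, and the relay talks. The following lemma,
proved in Appendix~\ref{A1}, records the outcome.

\begin{Lem}\label{share}
Consider any distribution
$p(v_0)p(x|v_0)p(x_1|v_0)p(y,y_1|x,x_1)p(\hat y_1|y_1,x_1)$, and let
$c_0=I(X_1;Y|V_0)$ and $s_0=I(X;Y_1|X_1,V_0)$. Suppose that
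\begin{equation}\label{hyp}
0<R\le a+b,\qquad R+\pi\le I(X,X_1;Y),
\end{equation}
and let $\mu=R/(R+\pi)$. Then
\begin{align}
2\RC&\ge\min\{R,\ \mu(a+c_0)\},\label{sh1}\\
2\RM&\ge\min\{R,\ \mu(a+c_0)+s_0\},\label{sh2}\\
\RD&\ge\min\{R,\ s\}\ge\min\{R,\ s_0\}.\label{sh3}
\end{align}
\end{Lem}

Now let $R>0$ satisfy (\ref{k1}) and (\ref{k3}), and choose
\[
W=(\ttX,\tX_1),\qquad V_0=(W,\tX).
\]
By (\ref{kernel}), $X$ and $X_1$ are independent given $V_0$, and
$(Y,Y_1,\hY_1)$ is independent of the earlier blocks given $(X,X_1)$. In
particular, (\ref{k1}) implies $R\le I(X;Y,\hY_1|X_1)=a+b$.

The key point is that the correlation credited to the scheme by (\ref{k3}) is
no larger than the rate $s_0$ at which the relay could decode while it talks.
Indeed,
\begin{equation}\label{key}
I(X_1;\tX|W)\le I(\tY_1;\tX|\tX_1,\ttX)=I(Y_1;X|X_1,\tX)=s_0,
\end{equation}
by data processing, by stationarity, and because $(X,Y_1)$ is independent of
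$W$ given $(X_1,\tX)$. Therefore,
\begin{align}
R+\pi&\overset{1}{\le} I(X,X_1;Y|W)\label{macW}\\
&= I(X;Y|X_1,W)+I(X_1;Y|W)\nonumber\\
&\overset{2}{\le} a+I(X_1;Y|W,\tX)+I(X_1;\tX|W)\nonumber\\
&\overset{3}{\le} a+c_0+s_0,\label{acs}
\end{align}
where
\begin{enumerate}
\item uses (\ref{k3}), (\ref{ident}) and $H(Y|W,\tY)\le H(Y|W)$;
\item uses the Markov chain $W\to(X,X_1)\to Y$ and
$I(X_1;Y|W)\le I(X_1;Y,\tX|W)$;
\item is (\ref{key}).
\end{enumerate}
The right hand side of (\ref{macW}) is at most $I(X,X_1;Y)$, so (\ref{hyp})
holds. Multiplying (\ref{acs}) by $\mu\le1$ gives $R\le\mu(a+c_0)+s_0$. Hence
(\ref{sh2}) gives $R\le2\RM$, and the sum of (\ref{sh1}) and (\ref{sh3})
gives $R\le2\RC+\RD$. We have proved our first result.

\begin{Theo}\label{upper}
For every finite-alphabet relay channel,
\[
\RK\le\min\{2\RM,\ 2\RC+\RD\}.
\]
\end{Theo}

\section{Revisiting the Infinite-Letter Conditions}\label{infinite}
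The proof of Theorem~\ref{upper} relies on the conditioning on $W$, which
discards correlation created more than one block earlier. Conditions
(\ref{inf}) keep this correlation. There is also a second difficulty: when
the noises at the relay and the receiver are dependent, the relay has a form
of feedback, and its later inputs depend on the receiver's noise.

To measure this effect, we call a function $Y^\circ$ of $Y$ {\it sufficient}
if $p(y|x,x_1)=p(y^\circ|x,x_1)p(y|y^\circ)$, and we define
\[
\nu\triangleq\min_{Y^\circ\ \text{sufficient}}\ \max_{x,x_1}\
I(Y^\circ;Y_1|X=x,X_1=x_1).
\]
For instance, $\nu=0$ when $Y$ and $Y_1$ are independent given the inputs.

\begin{Theo}\label{upperinf}
For every finite-alphabet relay channel,
\[
\RI\le 2\RC+\RD+\min\left\{\nu,\sqrt{8\RC\RD}\right\}.
\]
In particular, $\RI\le3\RM+\nu$ and $\RI\le(3+2\sqrt2)\RM$.
\end{Theo}

The proof is in Appendix~\ref{A2}. To remove the dependence on $\nu$, it
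compares the receiver with an auxiliary receiver that observes a Poisson
number of independent copies of each output. The relay has no feedback from
these copies.

\section{Comparison of the Rates on Explicit Channels}\label{examples}
Let $q$ be a prime, let $\F$ be the field with $q$ elements, and fix integers
$m\ge0$ and $r\ge1$. Let $\mathcal A$ be the set of the $q^{m+r}$ maps
$A:\F^m\to\F^r$ of the form
\[
A(t)=\alpha+(\langle\beta,t\rangle,0,\dots,0),\qquad
\alpha\in\F^r,\ \beta\in\F^m.
\]
Our channels contain a gate that opens when the relay supplies a point on the
graph of the transmitter's map:
\[
g(A,t,z)=\begin{cases}(A,t),&A(t)=z,\\ (0,0),&\text{otherwise.}\end{cases}
\]
With correlated inputs the gate can carry $(2m+r)\ln q$ nats. With
independent inputs it carries much less, as shown in Appendix~\ref{A3}.

\begin{Lem}\label{gate}
If $A$ is independent of $(T,Z)$ and $G=g(A,T,Z)$, then
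\[
H(G)\le H(G|A)+H(G|T,Z)\le m\ln q+3(m+1).
\]
\end{Lem}

\medskip\noindent{\bf The first channel:}
The inputs are $X=(A,A',K)\in\mathcal A\times\mathcal A\times\F^m$ and
$X_1=(T',Z)\in\F^m\times\F^r$. The noise $S$ is uniform on $\F^m$. With
$T=K+S$, the outputs are
\begin{equation}\label{ch1}
Y_1=(T,A(T)),\qquad Y=(S,G),\qquad G=g(A',T',Z).
\end{equation}
Thus the relay observes one random point on the graph of $A$. If it repeats
this point while the transmitter repeats $A$ in the position $A'$, the gate
opens, and the receiver learns both $A$ and $K=T-S$.

\begin{Theo}\label{ex1}
For the channel (\ref{ch1}), $\RK=C=(2m+r)\ln q$, whereas
\[
\RD\le r\ln q,\qquad \RC\le m\ln q+3(m+1),\qquad
\bar R\le(m+r)\ln q+3(m+1).
\]
\end{Theo}

The proof is in Appendix~\ref{A4}. Together with Theorem~\ref{upper}, it
implies
\[
\lim_{q\to\infty}\frac{(\RC,\RD,\RK)}{\ln q}=(m,\ r,\ 2m+r).
\]
So $\RK\le2\RC+\RD$ is asymptotically tight for a dense set of ratios
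$\RC/\RD$. For $m=0$, we have $\RC\le3$ while $\RK$ is unbounded. Taking
$r=1$ with $m$ large, and then taking $m=r$, we obtain
\begin{equation}\label{sharp}
\sup\frac{\RK}{\RM}=\sup\frac{\RK}{\bar R}=2,\qquad
\sup\frac{\RK}{\max\{\RC,\RD\}}=3,
\end{equation}
where the suprema are over finite-alphabet channels with nonzero
denominators. In the example for the factor $2$, $I(X;Y_1|X_1)$ is at most a
fraction $1/(2m+1)$ of the capacity. A relay that learns almost nothing about
the transmitter's input can therefore realize almost the whole gain.

\medskip\noindent{\bf The second channel:}
In (\ref{ch1}) the relay can decode while it talks, which is what holds the
gain to a factor $2$. We now place most of the relay's observation behind the
gate. Let $r=1$. The inputs are
\[
X=(\mathbf A,\mathbf A',\mathbf A'',K),\qquad
X_1=(T',Z^0,Z^1,L)\in\F^m\times\F\times\F\times\mathcal A,
\]
where $K\in\F^m$, and $\mathbf A=(A^0,A^1)$, $\mathbf A'$ and $\mathbf A''$
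are pairs of maps in $\mathcal A$. The noise consists of a uniform
$S\in\F^m$ and an independent fair bit $J$. Let $T=K+S$ and
$G^e=g(A'^e,T',Z^e)$ for $e=0,1$. Let $E=L$ if $L\in\{A''^0,A''^1\}$, and
$E=0$ otherwise. The outputs are
\begin{equation}\label{ch2}
Y_1=\big(T,A^0(T),A^1(T),J,G^{1-J}\big),\qquad Y=\big(S,J,G^J,E\big).
\end{equation}
A pair of maps now takes three blocks to deliver. In the first, the relay
learns how to open the gates. In the second, the receiver gets one map and
the relay gets the other. In the third, the relay forwards its map through
$E$.

\begin{Theo}\label{ex2}
For the channel (\ref{ch2}), $\RI=C=(3m+2)\ln q$, whereas $\nu\le\ln2$ and
$\bar R\le(m+2)\ln q+3m+5$.
\end{Theo}

The proof is in Appendix~\ref{A5}. Letting $q\to\infty$ and then
$m\to\infty$ shows that the coefficient $3$ in $\RI\le3\RM+\nu$ is best
possible, and that
\[
3\le\sup\frac{\RI}{\RM}\le3+2\sqrt2 .
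\]

Two simpler channels, given in Appendix~\ref{A6}, complete the comparison.
The first shows that the factor $2$ does not require dependent noises, and
that for independent noises no coding scheme has a larger factor. The second
shows that the reduction to three blocks can lose almost the entire rate.

\begin{Theo}\label{ex3}
Let $\epsilon>0$.
\begin{enumerate}
\item If $p(y,y_1|x,x_1)=p(y|x,x_1)p(y_1|x,x_1)$, then $C\le2\RM$. Some
channel of this form has $\RK\ge(2-\epsilon)\bar R$ with $\bar R>0$.
\item Some channel with binary $Y_1$ and $C>0$ has $\RK\le\epsilon C$ and
$\RI\ge(1-\epsilon)C$.
\end{enumerate}
\end{Theo}

\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{share}}\label{A1}
Inequality (\ref{sh3}) follows from $I(X,X_1;Y)\ge R$ and $s\ge s_0$. For the
other two, we erase the compression at random, as in \cite{DS}. Let
$\theta=1$ if $b+\pi\le c_0$, and $\theta=c_0/(b+\pi)$ otherwise. We claim
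that
\begin{equation}\label{theta}
a+\theta b\ge\min\{R,\ \mu(a+c_0)\}.
\end{equation}
If $\theta=1$, this follows from (\ref{hyp}). Otherwise, since
$\theta R\le\theta(a+b)\le a+\theta b$,
\[
a+c_0=a+\theta b+\theta\pi\le(a+\theta b)(1+\pi/R)=(a+\theta b)/\mu .
\]

We evaluate (\ref{ceg}) for an equal mixture of two modes.
\begin{enumerate}
\item In the listening mode, $V=U=(1,X_1)$ and $(X,X_1)$ has the given law.
The compression variable is $\hY_1$ with probability $\theta$ and a new
erasure symbol otherwise, according to an independent coin.
\item In the talking mode, $V=(2,V_0)$ and $(V_0,X,X_1)$ has the given law.
The compression variable is constant, and either $U=V$ or $U=(V,X)$.
\end{enumerate}
Both choices have the required factorization. By (\ref{ident}), the two sides
of (\ref{cegc}) are $\theta(b+\pi)/2$ and $c_0/2$, so (\ref{cegc}) holds. The
law of $(X,X_1)$ is the same in both modes, so the second term in (\ref{ceg})
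is $I(X,X_1;Y)-\theta\pi/2\ge R$. The first term is $(a+\theta b)/2$ for the
choice $U=V$, and $(a+\theta b+s_0)/2$ for the choice $U=(V,X)$. Now
(\ref{theta}) gives (\ref{sh1}) and (\ref{sh2}).

\subsection{Proof of Theorem~\ref{upperinf}}\label{A2}
Fix a process and a rate $R>0$ that satisfy (\ref{inf}) for all large $B$.
Terms written $O(1)$ depend only on the alphabets. Let
\[
c\triangleq I(X_1;Y|X),\qquad
\Phi\triangleq\lim_{n\to\infty}\frac1nH(Y^{[n]})-H(Y|X,X_1).
\]

\medskip\noindent{\bf Two consequences of (\ref{inf}):}
Let $\Omega$ be one of $(Y,\hY_1)$, $Y_1$ and $(Y^\circ,Y_1)$, where
$Y^\circ$ attains $\nu$. By (\ref{kernel}), the whole sequence $X^{[n]}$ can
be drawn before the channel is used. Given $X^{[n]}$ and
$(\Omega^{[l]},X_1^{[l]})$, the law of $X_{1[l+1]}$ depends only on
$(\Omega_{[l]},X_{1[l]})$. The chain rule therefore gives
\begin{align}
I(X^{[n]};\Omega^{[n]},X_1^{[n]})
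&=I(X^{[n]};X_{1[1]})
+\sum_{l=1}^nI(X^{[n]};\Omega_{[l]}|\Omega^{[l-1]},X_1^{[l]})\nonumber\\
&\le nI(X;\Omega|X_1)+O(1),\label{bc}
\end{align}
where the inequality uses the memorylessness of the channel.

Inserting or deleting a bounded number of letters changes a conditional
mutual information by $O(1)$. The case $(j,k)=(1,B-1)$ of (\ref{inf}) thus
gives
\[
(B-1)R\le I(X^{[B]};Y^{[B]},\hY_1^{[B]},X_1^{[B]})+O(1)\le B(a+b)+O(1).
\]
Given $(X^{[B]},X_1^{[B]},\hY_1^{[B]})$, the outputs $Y_{[l]}$ are
independent with laws $p(y|x_{[l]},x_{1[l]},\hat y_{1[l]})$. Hence the case
$(j,k)=(1,1)$ gives
\[
(B-1)(R+\rho)\le H(Y^{[B]})-BH(Y|X,X_1,\hY_1)+O(1).
\]
Letting $B\to\infty$ and using (\ref{ident}), we obtain
\begin{equation}\label{two}
R\le a+b,\qquad R+\pi\le\Phi\le I(X,X_1;Y).
\end{equation}

\medskip\noindent{\bf A bound on $\Phi$ involving $\nu$:}
Sufficiency means that $H(Y|X,X_1)=H(Y^\circ|X,X_1)+H(Y|Y^\circ)$. Therefore,
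\begin{align*}
H(Y^{[n]})-nH(Y|X,X_1)&\le H(Y^{\circ[n]})-nH(Y^\circ|X,X_1)\\
&\le I(X^{[n]};Y^{\circ[n]})+nI(X_1;Y^\circ|X)\\
&\le nI(X;Y^\circ,Y_1|X_1)+nc+O(1),
\end{align*}
where we used $H(Y^{\circ[n]}|X^{[n]})\le nH(Y^\circ|X)$ and then (\ref{bc}).
Moreover,
\[
I(X;Y^\circ,Y_1|X_1)\le a+I(X,Y^\circ;Y_1|X_1)\le a+s+\nu .
\]
We conclude that
\begin{equation}\label{phi1}
\Phi\le a+c+s+\nu.
\end{equation}

\medskip\noindent{\bf A bound on $\Phi$ without $\nu$:}
Fix $\tau>0$ and write $\mathbf X=(X,X_1)$. Given the entire process, draw
independent copies $Y^{(1)}_{[l]},Y^{(2)}_{[l]},\dots$ from
$p(y|\mathbf X_{[l]})$, independently for each $l$. Let $N_l$ be independent
Poisson variables of mean $\tau$, independent of everything else. The
auxiliary receiver observes
\[
\Xi_{[l]}=\big(N_l,Y^{(1)}_{[l]},\dots,Y^{(N_l)}_{[l]}\big).
\]
Put $I_n=I(\mathbf X^{[n]};\Xi^{[n]})$. Then
\begin{align}
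I_n&\le I(X^{[n]};\Xi^{[n]}|X_1^{[n]})+I(X_1^{[n]};\Xi^{[n]}|X^{[n]})
+I(X^{[n]};X_1^{[n]})\nonumber\\
&\le n\tau a+n\tau c+ns+O(1).\label{ghost}
\end{align}
For the first two terms we used that the copies are independent given all the
inputs, so that each copy contributes at most $a$ and $c$, respectively. For
the third we used (\ref{bc}) with $\Omega=Y_1$.

Next, fix $l$, and for $h\ge0$ let
\[
\delta_h=H\big(Y^{(h+1)}_{[l]}\,\big|\,
\Xi^{[l-1]},Y^{(1)}_{[l]},\dots,Y^{(h)}_{[l]}\big)-H(Y|\mathbf X).
\]
The sequence $\delta_h$ is nonincreasing, because the copies are exchangeable
given $\Xi^{[l-1]}$. Jointly with $\Xi^{[l]}$, which involves no later block,
the true output $Y_{[l]}$ is distributed as one more copy. Thus
$H(Y_{[l]}|\Xi^{[l]})-H(Y|\mathbf X)=\mathbb E[\delta_{N_l}]$. On the other
hand, the chain rule gives
\[
I(\mathbf X_{[l]};\Xi_{[l]}|\Xi^{[l-1]})
=\mathbb E\Big[\sum_{h=0}^{N_l-1}\delta_h\Big]
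\ge\sum_{h\ge1}\Pr(N_l=h)\,h\,\delta_{h-1}
=\tau\,\mathbb E[\delta_{N_l}],
\]
since $h\Pr(N_l=h)=\tau\Pr(N_l=h-1)$. The left hand sides sum over $l$ to
$I_n$. As $Y^{[n]}\to\mathbf X^{[n]}\to\Xi^{[n]}$ is a Markov chain,
\begin{align*}
H(Y^{[n]})-nH(Y|\mathbf X)
&\le I(Y^{[n]};\Xi^{[n]})
+\sum_{l=1}^n\big[H(Y_{[l]}|\Xi^{[l]})-H(Y|\mathbf X)\big]\\
&\le(1+1/\tau)I_n .
\end{align*}
By (\ref{ghost}), $\Phi\le(1+1/\tau)(\tau(a+c)+s)$. Taking the infimum over
$\tau$ gives
\begin{equation}\label{phi2}
\Phi\le a+c+s+2\sqrt{(a+c)s}.
\end{equation}

\medskip\noindent{\bf Conclusion:}
By (\ref{two}), Lemma~\ref{share} applies with $V_0=X$, for which $c_0=c$. If
$R\le2\RC$ or $R\le\RD$, there is nothing to prove. Otherwise, the lemma
gives $\mu(a+c)\le2\RC$ and $s\le\RD$. Since $R\le\mu\Phi$ and $\mu\le1$,
(\ref{phi1}) and (\ref{phi2}) yield
\[
R\le\mu(a+c)+s+\min\big\{\nu,\,2\sqrt{\mu(a+c)s}\big\}
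\le2\RC+\RD+\min\big\{\nu,\sqrt{8\RC\RD}\big\}.
\]

\subsection{Proof of Lemma~\ref{gate}}\label{A3}
By independence, $I(A;G)\le I(A;G|T,Z)=H(G|T,Z)$, which is the first
inequality. Let $P$ and $Q$ be the laws of $A$ and $(T,Z)$, let
$w=P(A)Q(t,z)$, and define
\[
\Lambda=\sum_{A(t)=z}w\ln\frac1w .
\]
Replacing the output of the closed gate by a new symbol can only increase the
two conditional entropies, and this symbol contributes at most
$\max_x x\ln(1/x)<0.4$ to each. The open pairs contribute $\sum w\ln(1/Q)$ to
the entropy given $A$, and $\sum w\ln(1/P)$ to the entropy given $(T,Z)$.
Hence
\begin{equation}\label{Lam}
H(G|A)+H(G|T,Z)\le\Lambda+0.8 .
\end{equation}

Let $M$ be the zero-one matrix of the relation $A(t)=z$. For $r=1$, with
$\omega$ a primitive $q$th root of unity,
\[
M\big((\beta,\alpha),(t,z)\big)
=\sum_{u\in\F}\omega^{u\langle\beta,t\rangle}\cdot
\frac{\omega^{u(\alpha-z)}}{q}.
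\]
Write $M=M_0+M_1$, where $M_0$ is the term $u=0$. The entries of $M_0$ equal
$1/q$, and its spectral norm is $q^m$. The entries of $M_1$ have modulus at
most $1$, and its spectral norm is $q^{m/2}$. Indeed, the matrices
$(\omega^{u(\alpha-z)}/q)_{\alpha,z}$ are mutually orthogonal projections,
and for $u\ne0$ the matrix $(\omega^{u\langle\beta,t\rangle})_{\beta,t}$ is
$q^{m/2}$ times a unitary. For $r>1$, all three matrices are tensored with an
identity matrix, which preserves the largest entries and the spectral norms.

The Riesz--Thorin theorem, applied between $\ell^1\to\ell^\infty$ and
$\ell^2\to\ell^2$, states that for any matrix $D$ and $0\le\eta\le1/2$,
\[
|f^{\mathsf T}Df'|\le\Big(\max_{x,y}|D(x,y)|\Big)^{1-2\eta}\,
\|D\|_{2\to2}^{2\eta}\,\|f\|_{1/(1-\eta)}\,\|f'\|_{1/(1-\eta)}.
\]
Take $\eta=1/(2m+2)$, $f=P^{1-\eta}$ and $f'=Q^{1-\eta}$, so that both vector
norms equal $1$. Applying the inequality to $M_0$ and $M_1$ gives
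\[
\sum_{A(t)=z}w^{1-\eta}\le q^{-(1-2\eta)+2m\eta}+q^{m\eta}=1+q^{m\eta}.
\]
Complete the weights $w$ of the open pairs to a probability distribution by
adding one atom. Its Shannon entropy is at least $\Lambda$ and at most its
R\'enyi entropy of order $1-\eta$. Thus
\[
\Lambda\le\frac1\eta\ln(2+q^{m\eta})\le m\ln q+2(m+1)\ln3 .
\]
Since $2\ln3<2.2$, the lemma follows from (\ref{Lam}).

\subsection{Proof of Theorem~\ref{ex1}}\label{A4}
Each of $S$ and $T$ is independent of the inputs. Hence, for every input
distribution,
\[
I(X,X_1;Y)=H(G)\le(2m+r)\ln q,\qquad I(X;Y_1|X_1)\le r\ln q .
\]
These inequalities bound $C$ and $\RD$. Together with Lemma~\ref{gate},
(\ref{env}) and (\ref{envc}), they give the bounds on $\bar R$ and $\RC$.

It remains to bound $\RK$ from below. Let $(A_{[l]},K_{[l]})$ be independent
and uniform, and set $X_{[l]}=(A_{[l]},A_{[l-1]},K_{[l]})$ and $\hY_1=Y_1$.
Let $X_{1[l]}$ equal $\hY_{1[l-1]}$ with probability $1-\epsilon$ and be
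uniform otherwise. This is a stationary process of the form (\ref{kernel}).
For every $\epsilon$, we have $\rho=m\ln q$, and $Y$ is a function of
$(X,X_1,\hY_1)$.

For $\epsilon>0$, the right hand side of (\ref{k2}) equals
$m\ln q+H(G|X,\tY,\tX,\tX_1)$. The last term is positive, because $X_1$ has
full support under the conditioning, and an open and a closed gate give
different outputs when $A'\ne0$. So (\ref{k2}) holds.

For $\epsilon=0$, we have $G_{[l]}=(A_{[l-1]},T_{[l-1]})$. The variables
$A_{[l]},S_{[l]},T_{[l]}$, over all $l$, are independent and uniform, and
$(\tY,\tX_1,\ttX)$ involves only $S_{[l-1]}$ and variables of index at most
$l-2$. The right hand side of (\ref{k3}) is therefore
\[
H(S_{[l]},A_{[l-1]},T_{[l-1]})=\rho+(2m+r)\ln q .
\]
In (\ref{k1}), the conditioning also reveals one point on the graph of
$A_{[l-1]}$, which leaves entropy $m\ln q$ in that map. The variables
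$S_{[l]}$, $G_{[l]}$ and $Y_{1[l]}$ are then conditionally independent, with
entropies $m\ln q$, $m\ln q$ and $(m+r)\ln q$. Given $X$ as well, their joint
entropy is $m\ln q$. So the right hand side of (\ref{k1}) is $(2m+r)\ln q$.

The joint law of three consecutive blocks is continuous in $\epsilon$.
Letting $\epsilon\to0$ gives $\RK\ge(2m+r)\ln q$.

\subsection{Proof of Theorem~\ref{ex2}}\label{A5}
For every input distribution,
$I(X,X_1;Y)=H(G^J,E|J)\le(3m+2)\ln q$, which bounds $C$. The statistic
$Y^\circ=(J,G^J,E)$ is sufficient, and given the inputs it is a function of
$J$. Hence $\nu\le\ln2$.

\medskip\noindent{\bf The bound on $\bar R$:}
Let $(U,X)$ be independent of $X_1$. Since $T$ is independent of
$(U,X,X_1,J)$,
\begin{align*}
I(U;Y_1|X_1)&\le\tfrac12\textstyle\sum_{e}I(U;G^e|X_1)+2\ln q,\\
I(X,X_1;Y|U)&\le\tfrac12\textstyle\sum_{e}H(G^e|U)+H(E).
\end{align*}
For each $e$, independence gives
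$I(X_1;G^e|U)\le I(X_1;G^e|U,X)\le H(G^e|X)$. By Lemma~\ref{gate},
\begin{align*}
I(U;G^e|X_1)+H(G^e|U)&=H(G^e|X_1)+I(X_1;G^e|U)\\
&\le H(G^e|T',Z^e)+H(G^e|A'^e)\le m\ln q+3(m+1).
\end{align*}
For $A\ne0$ we have
$\Pr(E=A)\le\Pr(L=A)\,[\Pr(A''^0=A)+\Pr(A''^1=A)]$. The Cauchy--Schwarz
inequality gives $\sum_A\sqrt{\Pr(E=A)}\le1+\sqrt2$. Comparing with the
R\'enyi entropy of order $1/2$, we get $H(E)\le2\ln(1+\sqrt2)<2$. Adding the
bounds gives $\bar R\le(m+2)\ln q+3m+5$.

\medskip\noindent{\bf Verification of (\ref{inf}):}
Let $(\mathbf A_{[l]},K_{[l]})$ be independent and uniform, so that each has
entropy $(3m+2)\ln q$. Set $\hY_1=Y_1$ and
\begin{align*}
X_{[l]}&=(\mathbf A_{[l]},\mathbf A_{[l-1]},\mathbf A_{[l-2]},K_{[l]}),\\
X_{1[l+1]}&=\big(T_{[l]},A^0_{[l]}(T_{[l]}),A^1_{[l]}(T_{[l]}),
A_{[l-1]}^{1-J_{[l]}}\big).
\end{align*}
All gates are then open, with $G^e_{[l]}=(A^e_{[l-1]},T_{[l-1]})$ and
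$E_{[l+1]}=A_{[l-1]}^{1-J_{[l]}}$. In particular $X_{1[l+1]}$ is a function
of $\hY_{1[l]}$, so this is a stationary process of the form (\ref{kernel}).

The first argument of the mutual information in (\ref{inf}) is a function of
the second argument and the conditioning. To see this, let $j\le l\le B-1$.
Then $K_{[l]}=T_{[l]}-S_{[l]}$ is read from $(Y_{[l]},Y_{[l+1]})$. The pair
$\mathbf A_{[l]}$ is read from $(Y_{[l+1]},Y_{[l+2]})$ if $l\le B-2$, and
from $X_{[B]}$ if $l=B-1$. With the conditioning, this determines
$X_{[i-1]}^{[B-1]}$. The noise $(S,J)$ is part of $Y$, so the relay's outputs
and inputs follow recursively from $X_{1[i]}$.

The mutual information thus equals the conditional entropy of its first
argument. The fresh symbols in $X_{[j]}^{[B-1]}$ contribute
$(B-j)(3m+2)\ln q$. Given these, each of $\hY_{1[k]},\dots,\hY_{1[B-1]}$
contributes at least $H(Y_1|X,X_1)=\rho$ in the chain rule. Hence (\ref{inf})
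holds for all $B,j,k$ whenever $R<(3m+2)\ln q$.

\subsection{Proof of Theorem~\ref{ex3}}\label{A6}
{\bf Part 1:} The first claim is the standard cut-set argument; compare
\cite{JK}. Conditional independence gives $I(X;Y,Y_1|X_1)\le a+s$. Also
$a\le\RC$, by taking $V=X_1$ and a constant $\hY_1$. So (\ref{cut}) gives
$C\le\RC+\RD\le2\RM$.

For the example, fix $0<\lambda<1$. Let $X=(A,A')\in\F^2$ and $X_1=(Z,D)$,
where $Z\in\F\cup\{*\}$ and $D$ is a bit. Independently of each other, $Y_1$
and $Y'$ equal $A$ with probability $\lambda$ and $*$ otherwise. The receiver
observes $Y=(Y',G,D)$, where $G=Z$ if $Z=A'$ and $G=*$ otherwise. For
independent inputs, the Cauchy--Schwarz inequality gives
$\sum_z\sqrt{\Pr(G=z)}\le2$, so $H(G)\le2\ln2$. Since
$I(U;Y_1|X_1)=I(U;Y')$,
\[
\bar R\le\sup\big[I(U;Y')+I(A;Y'|U)\big]+3\ln2=\lambda\ln q+3\ln2 .
\]
Now take $X_{[l]}=(A_{[l]},A_{[l-1]})$, $\hY_1=Y_1$ and
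$Z_{[l]}=\hY_{1[l-1]}$, with all $A_{[l]}$ and $D_{[l]}$ independent and
uniform. Then $G_{[l]}=Y_{1[l-1]}$, and $\rho$ is the binary entropy of
$\lambda$. The right hand sides of (\ref{k1}), (\ref{k2}) and (\ref{k3}) are,
respectively,
\begin{align*}
I(A;Y',Y_1)&=(2\lambda-\lambda^2)\ln q,\\
H(Y_1|A)+H(D)&=\rho+\ln2,\\
I(A;Y')+H(Y_1|Y')+H(D)&=(2\lambda-\lambda^2)\ln q+\rho+\ln2 .
\end{align*}
Thus $\RK\ge(2-\lambda)\lambda\ln q$. We choose $\lambda$ small and then $q$
large.

\medskip\noindent{\bf Part 2:}
Let $X=(A,A')\in\{0,1\}\times\{0,1\}^d$, $X_1\in\{0,1\}^d$ and $Y_1=A$. Let
$G=X_1$ if $X_1=A'$, and $G=*$ otherwise. The output $Y$ equals $G$ with
probability $\lambda$ and a separate erasure symbol otherwise. Given either
input, $G$ takes at most two values. In particular, (\ref{cut}) gives
$C\le(1+\lambda)\ln2$.

For any process of the form (\ref{kernel}), data processing and (\ref{key})
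give $I(X;X_1|W)\le I(\tX;X_1|W)\le\ln2$. By (\ref{macW}), every rate in
Theorem~\ref{KUthm} satisfies
\[
R\le\lambda H(G|W)\le\lambda\big[H(G|X_1)+H(G|X)+I(X;X_1|W)\big]
\le3\lambda\ln2 .
\]
Now let $A_{[l]}$ be independent fair bits, and set
$A'_{[l]}=X_{1[l]}=(A_{[l-1]},\dots,A_{[l-d]})$ and $\hY_1=(Y_1,X_1)$. This
process has the form (\ref{kernel}), with $\rho=0$. The bits
$A_{[j]},\dots,A_{[B-1]}$ are independent of each other and of the
conditioning in (\ref{inf}). If $l\ge B-d$, then $A_{[l]}$ is part of
$X_{[B]}$. Otherwise it is revealed unless all of
$Y_{[l+1]},\dots,Y_{[l+d]}$ are erased. The right hand side of (\ref{inf}) is
therefore at least $(B-j)(1-(1-\lambda)^d)\ln2$, and
\[
C\ge\RI\ge\big(1-(1-\lambda)^d\big)\ln2 .
\]
We choose $\lambda$ small and then $d$ large.

\end{document}
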